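\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]

\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title[Multilevel SHM via a single inequality]{Multilevel Selective Harmonic Modulation via a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

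\begin{abstract}
We consider the penalized optimal control problem for \textit{Selective Harmonic Modulation} introduced by Biccari, Esteve-Yag\"ue and Oroya-Villalta. The penalization is convex and piecewise affine, with vertices exactly at the admissible levels, and has a unique minimizer. Their main theorem states that the optimal control is then unique, has staircase form, and is continuous in $L^1$ with respect to the target Fourier coefficients. We give a one-page elementary proof of this theorem, for the bilevel and multilevel cases together. We build a staircase signal from a minimum point of a function on $\RR^N$ and expand a square. The resulting inequality shows at once that the signal is optimal, that no other control is, and that it depends continuously on the target. The argument uses no maximum principle, subdifferential calculus or compactness in function spaces. Combined with the Tur\'an--Nazarov inequality, it also gives a global H\"older estimate for fixed frequencies, levels and penalization.
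\end{abstract}

\maketitle

\section{Introduction and motivations}\label{sec:intro}

A power converter can deliver only finitely many voltage levels. Selective Harmonic Modulation (SHM) is the problem of switching among them so that certain Fourier coefficients of the output take assigned values. For technical reasons, each switch should connect two adjacent levels, and signals with this property are called \textit{staircase} signals.

Biccari, Esteve-Yag\"ue and Oroya-Villalta \cite{BEO} replaced this nonconvex design problem by a convex one. They allow every signal with values in $[-1,1]$, and minimize the squared error in the Fourier coefficients plus a convex piecewise affine penalization whose vertices lie at the levels. Their main result \cite[Theorems 4.3 and 4.4]{BEO} is that, if the penalization has a unique minimizer, then the optimal control is unique, is a staircase signal, and is continuous in $L^1$ with respect to the target.

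The proof in \cite{BEO} treats these properties one after another. A minimizer is obtained by the direct method. Its structure is deduced from Pontryagin's principle and a computation of subdifferentials, and its uniqueness from a midpoint argument. Continuity takes the most work: it rests on a bound for the number of switches that is uniform in the target, on the compact embedding of $BV$ into $L^1$, and on a perturbation argument.

We avoid all these steps by writing down a candidate first and comparing it directly with an arbitrary control. The contributions of this note are the following:
\begin{enumerate}
	\item[1.] We derive existence, uniqueness and continuity, under the hypotheses of \cite{BEO}, from the single inequality \eqref{eq:key}. Apart from one-variable calculus, the proof uses only the attainment of a minimum in $\RR^N$, one differentiation under the integral sign, and the finiteness of the zero set of a nonzero trigonometric polynomial in a period.
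	\item[2.] We obtain the explicit modulus of continuity \eqref{eq:modulus}. As a complement, which is not needed for the main theorems, we deduce a global H\"older estimate whose constant depends on the number of levels and on the penalization.
\end{enumerate}

Let us describe the closest earlier work and what we borrow from it. Our function on $\RR^N$ is, up to a rescaling and an additive constant, the dual functional of Biccari and Zuazua \cite{BZshm} (see also \cite{BZ}). For equally spaced levels and the interpolant of $u^2$, they relate its minimizer to the optimal control through the Euler--Lagrange inclusions of the primal and dual problems. They recall the continuity of the control from \cite{BEO} and do not reprove it. Here we need neither inclusion, nor prior knowledge that an optimal control exists. In the setting of multibang control \cite{CK}, Clason, Tameling and Wirth \cite[Section 3.1]{CTW} study perturbations of the target for much more general problems. They pass through $\Gamma$-convergence, weak compactness and convergence of the dual variables, and obtain strong convergence of a subsequence of controls away from singular arcs. Our argument extracts no subsequence. Discreteness and uniqueness for a related penalization were studied in \cite{INO}.

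Two further ideas are classical. Verifying a candidate by convexity goes back at least to Mangasarian \cite{Man}. Estimating an $L^1$ distance through the measure of the set where a switching function is close to a threshold is standard for bang-bang and multibang controls \cite{CDP,DH} and for moment problems \cite{Lew,Put}. What we add is their combination into one comparison, in which the control and the target vary together.

The note is organized as follows. Section \ref{sec:formulation} fixes the notation for the SHM problem. Section \ref{sec:ocp} presents the optimal control problem and states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:conclusions} contains some final comments.

\section{Mathematical formulation of the SHM problem}\label{sec:formulation}

Fix $L\geq 2$ levels
\begin{align*}
	\cU=\{u_1,\ldots,u_L\},\qquad -1=u_1<u_2<\cdots<u_L=1.
\end{align*}
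Signals are assumed to satisfy $u(t+\pi)=-u(t)$. They are therefore determined by their values on $[0,\pi)$ and contain only odd harmonics.

\begin{definition}\label{def:staircase}
A function $u:[0,\pi)\to\cU$ is a \emph{staircase signal} if
\begin{align*}
	u=\sum_{m=0}^M s_m\chi_{[\phi_m,\phi_{m+1})},\qquad 0=\phi_0<\phi_1<\cdots<\phi_{M+1}=\pi,
\end{align*}
for some integer $M\geq 0$, where $s_m$ and $s_{m+1}$ are adjacent elements of $\cU$ for all $0\leq m<M$.
\end{definition}

Let $\cE_a$ and $\cE_b$ be finite sets of positive odd integers, with $N=|\cE_a|+|\cE_b|\geq 1$. The corresponding Fourier coefficients of $u$ form the vector
\begin{align*}
	Ru:=\frac2\pi\int_0^\pi \cD(t)u(t)\,dt\in\RR^N,\qquad\text{where}\quad \cD(t):=\Big((\cos jt)_{j\in\cE_a},\,(\sin jt)_{j\in\cE_b}\Big).
\end{align*}

\begin{problem}[SHM]\label{pb:SHM}
Given a target $\bx_0\in\RR^N$, find a staircase signal $u$ with $Ru=\bx_0$.
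\end{problem}

We write $\|\cdot\|$ for the Euclidean norm and $|E|$ for the Lebesgue measure of a set $E\subset\RR$. Functions that agree almost everywhere are identified.

\section{SHM as an optimal control problem}\label{sec:ocp}

Following \cite{BEO}, let $\cA$ be the set of measurable functions $u:[0,\pi)\to[-1,1]$, and consider the system
\begin{align*}
	\dot\bx(t)=-\frac2\pi\cD(t)u(t),\qquad \bx(0)=\bx_0.
\end{align*}
Its final state $\bx(\pi)=\bx_0-Ru$ is the error in the Fourier coefficients. Problem \ref{pb:SHM} is thus relaxed as follows.

\begin{problem}[Penalized OCP for SHM]\label{pb:OCP}
Given $\varepsilon>0$, a convex function $\cL\in C([-1,1];\RR)$ and a target $\bx_0\in\RR^N$, minimize over $u\in\cA$ the cost
\begin{align*}
	F(u,\bx_0):=\frac12\|\bx_0-Ru\|^2+\varepsilon\int_0^\pi\cL(u(t))\,dt.
\end{align*}
\end{problem}

\subsection{Bilevel SHM}

With two levels, a linear penalization suffices.

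\begin{theorem}[{\cite[Theorem 4.3]{BEO}}]\label{th:bilevel}
Let $\cU=\{-1,1\}$, $\varepsilon>0$ and $\cL(u)=\alpha u$ with $\alpha\neq0$. For every $\bx_0\in\RR^N$, Problem \ref{pb:OCP} has exactly one solution $u^\ast$. It takes only the values $\pm1$ and has finitely many switches. The map $\bx_0\mapsto u^\ast$ is continuous from $\RR^N$ to $L^1(0,\pi)$.
\end{theorem}

\subsection{Multilevel SHM}

For a general set of levels, the penalization is obtained by interpolation.

\begin{theorem}[{\cite[Theorem 4.4 and Remark 4.5]{BEO}}]\label{th:multilevel}
Let $\varepsilon>0$ and let $\mathcal P:[-1,1]\to\RR$ be strictly convex, for instance $\mathcal P(u)=\alpha(u-\beta)^2$ with $\alpha>0$ and $\beta\in\RR$. Let $\cL$ agree with $\mathcal P$ on $\cU$ and be affine on each $[u_k,u_{k+1}]$. Assume that $\cL$ has a unique minimizer in $[-1,1]$. Then, for every $\bx_0\in\RR^N$, Problem \ref{pb:OCP} has exactly one solution $u^\ast$, and it is a staircase signal. The map $\bx_0\mapsto u^\ast$ is continuous from $\RR^N$ to $L^1(0,\pi)$.
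\end{theorem}

In both theorems, $\varepsilon\cL$ is affine on each $[u_k,u_{k+1}]$, and its slopes $c_k$ satisfy
\begin{align}\label{eq:slopes}
	c_1<c_2<\cdots<c_{L-1},\qquad c_k\neq0\quad\text{for all }k.
\end{align}
Indeed, in Theorem \ref{th:bilevel} the only slope is $\varepsilon\alpha$. In Theorem \ref{th:multilevel} the slopes increase strictly because $\mathcal P$ is strictly convex, and $c_k=0$ would make the convex function $\cL$ minimal on all of $[u_k,u_{k+1}]$. The proof uses nothing else about $\cL$.

\begin{remark}
The condition $c_k\neq0$ cannot be dropped, as is observed numerically in \cite[Section 6]{BEO}. If $c_k=0$, the constant control $\bar u=(u_k+u_{k+1})/2\notin\cU$ minimizes both terms of $F(\cdot,R\bar u)$.
\end{remark}

The continuity can be made quantitative.

\begin{proposition}\label{prop:holder}
Assume the hypotheses of Theorem \ref{th:bilevel} or \ref{th:multilevel}. Let $n$ be the number of elements of $\cE_a\cup\cE_b$, and let $c=\min_k|c_k|$. For all $\bx_0,\bx_1\in\RR^N$, the corresponding optimal controls $u^\ast,v^\ast$ satisfy
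\begin{align*}
	\|v^\ast-u^\ast\|_{L^1(0,\pi)}\leq 56\pi L\left(\frac{\|\bx_1-\bx_0\|^2}{c}\right)^{\frac1{2n+1}}.
\end{align*}
\end{proposition}

\section{Proofs of Theorems \ref{th:bilevel} and \ref{th:multilevel}}\label{sec:proofs}

We prove the two theorems together. In subsection \ref{sec:candidate} we construct a control $u^\ast$, and in subsection \ref{sec:structure} we find its form and its final state. In subsection \ref{sec:key} we compare it with every other control, which completes the proof. Subsection \ref{sec:holder} contains the proof of Proposition \ref{prop:holder}.

\subsection{Construction of the control}\label{sec:candidate}

Set $c_0=-\infty$ and $c_L=+\infty$. For $s\in\RR$, define
\begin{align*}
	Q(s):=u_k\quad\text{if } c_{k-1}<s\leq c_k,\qquad\qquad G(s):=\int_0^sQ(\sigma)\,d\sigma.
\end{align*}
Then $G$ is $1$-Lipschitz, and $G'=Q$ except at $c_1,\ldots,c_{L-1}$. For $\bq\in\RR^N$, put $\mu_\bq(t):=\frac2\pi\,\bq\cdot\cD(t)$, so that
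\begin{align}\label{eq:adjoint}
	\bq\cdot Rv=\int_0^\pi\mu_\bq v\,dt\qquad\text{for all }v\in L^1(0,\pi).
\end{align}

Fix $\bx_0\in\RR^N$. The function
\begin{align*}
	\Psi(\bq):=\frac12\|\bq-\bx_0\|^2+\int_0^\pi G(\mu_\bq(t))\,dt
\end{align*}
is continuous, and it tends to $+\infty$ as $\|\bq\|\to\infty$, since the integral is $O(\|\bq\|)$. Choose a minimum point $\bp$ of $\Psi$, and define
\begin{align*}
	u^\ast(t):=Q(\mu_\bp(t)),\qquad\qquad d(t):=\min_{1\leq k\leq L-1}|\mu_\bp(t)-c_k|.
\end{align*}

\subsection{Staircase form and final state}\label{sec:structure}

Each $\mu_\bp-c_k$ is a trigonometric polynomial with constant term $-c_k\neq0$. Hence $d$ has finitely many zeros in $[0,\pi]$. On an interval free of these zeros, the continuous function $\mu_\bp$ stays in a single $(c_{k-1},c_k)$, so $u^\ast$ is constant. Near a point where $\mu_\bp=c_k$, we have $c_{k-1}<\mu_\bp<c_{k+1}$, so $u^\ast$ takes only the values $u_k$ and $u_{k+1}$. Thus, up to its values at finitely many points, $u^\ast$ is a staircase signal.

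Next, let $\bq\in\RR^N$. Whenever $d(t)>0$, the function $s\mapsto G(\mu_\bp(t)+s\mu_\bq(t))$ has derivative $u^\ast(t)\mu_\bq(t)$ at $s=0$, and its difference quotients are bounded by $|\mu_\bq(t)|$. By the minimality of $\bp$, dominated convergence and \eqref{eq:adjoint},
\begin{align*}
	0=\frac{d}{ds}\Psi(\bp+s\bq)\Big|_{s=0}=\bq\cdot(\bp-\bx_0+Ru^\ast).
\end{align*}
Since $\bq$ is arbitrary,
\begin{align}\label{eq:final}
	\bx_0-Ru^\ast=\bp.
\end{align}

\subsection{Optimality, uniqueness and continuity}\label{sec:key}

Let $d(t)>0$ and $u^\ast(t)=u_k$, so that $c_{k-1}<\mu_\bp(t)<c_k$. On $[u_j,u_{j+1}]$, the function $w\mapsto\varepsilon\cL(w)-\mu_\bp(t)w$ has slope $c_j-\mu_\bp(t)$. This slope is at most $-d(t)$ to the left of $u_k$ and at least $d(t)$ to its right. Therefore
\begin{align}\label{eq:pointwise}
	\varepsilon\cL(w)-\varepsilon\cL(u^\ast(t))-\mu_\bp(t)\big(w-u^\ast(t)\big)\geq d(t)\,|w-u^\ast(t)|\qquad\text{for all }w\in[-1,1].
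\end{align}

Now take any control $v\in\cA$ and any target $\bx_1\in\RR^N$, and write $\bz=R(v-u^\ast)$ and $\bh=\bx_1-\bx_0$. By \eqref{eq:final}, we have $\bx_1-Ru^\ast=\bp+\bh$ and $\bx_1-Rv=\bp+\bh-\bz$. Expanding the square and applying \eqref{eq:adjoint} to $\bp\cdot\bz$, we get
\begin{align*}
	F(v,\bx_1)-F(u^\ast,\bx_1)=\frac12\|\bz-\bh\|^2-\frac12\|\bh\|^2+\int_0^\pi\Big[\varepsilon\cL(v)-\varepsilon\cL(u^\ast)-\mu_\bp\,(v-u^\ast)\Big]dt.
\end{align*}
Together with \eqref{eq:pointwise}, this gives
\begin{align}\label{eq:key}
	\boxed{\;F(v,\bx_1)-F(u^\ast,\bx_1)\geq\int_0^\pi d(t)\,|v(t)-u^\ast(t)|\,dt-\frac12\|\bx_1-\bx_0\|^2.\;}
\end{align}

\begin{proof}[Proof of Theorems \ref{th:bilevel} and \ref{th:multilevel}]
Take $\bx_1=\bx_0$ in \eqref{eq:key}. Since $d>0$ almost everywhere, $F(v,\bx_0)>F(u^\ast,\bx_0)$ unless $v=u^\ast$ almost everywhere. So the staircase signal $u^\ast$ solves Problem \ref{pb:OCP}, and it is the only solution.

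As $\bx_0$ was arbitrary, every target $\bx_1$ has a unique optimal control $v^\ast$. For $v=v^\ast$, the left-hand side of \eqref{eq:key} is nonpositive, whence $\int_0^\pi d\,|v^\ast-u^\ast|\,dt\leq\frac12\|\bx_1-\bx_0\|^2$. Given $\eta>0$, we use this bound on the set where $d>\eta$, and $|v^\ast-u^\ast|\leq2$ on the rest of $[0,\pi]$:
\begin{align}\label{eq:modulus}
	\|v^\ast-u^\ast\|_{L^1(0,\pi)}\leq 2\,\big|\{t\in[0,\pi]: d(t)\leq\eta\}\big|+\frac{\|\bx_1-\bx_0\|^2}{2\eta}.
\end{align}
The function $d$ does not depend on $\bx_1$, and its zero set is finite, so the first term tends to $0$ with $\eta$. Choosing $\eta=\|\bx_1-\bx_0\|$ shows that $v^\ast\to u^\ast$ in $L^1(0,\pi)$ as $\bx_1\to\bx_0$.
\end{proof}

\subsection{The H\"older estimate}\label{sec:holder}

Here, and only here, we use the Tur\'an--Nazarov inequality \cite{Naz} (see also \cite[Section 3.1]{Jam}). It states that, if $f$ is a linear combination of at most $m$ exponentials $e^{ijt}$ with $j\in\mathbb Z$, and $E\subset[0,2\pi]$ has positive measure, then
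\begin{align*}
	\sup_{[0,2\pi]}|f|\leq\left(\frac{28\pi}{|E|}\right)^{m-1}\sup_E|f|.
\end{align*}

\begin{proof}[Proof of Proposition \ref{prop:holder}]
The function $f=\mu_\bp-c_k$ involves at most $2n+1$ exponentials. Its mean over $[0,2\pi]$ is $-c_k$, so $\sup|f|\geq c$. For $\rho>0$, the inequality above shows that the set $\{t\in[0,\pi]:|f(t)|\leq c\rho^{2n}\}$ has measure at most $28\pi\rho$. Summing over $k$ and using \eqref{eq:modulus} with $\eta=c\rho^{2n}$, we find
\begin{align*}
	\|v^\ast-u^\ast\|_{L^1(0,\pi)}\leq 56\pi(L-1)\rho+\frac{\|\bx_1-\bx_0\|^2}{2c\rho^{2n}}.
\end{align*}
For $\bx_1\neq\bx_0$, choose $\rho^{2n+1}=\|\bx_1-\bx_0\|^2/c$. The last term then equals $\rho/2$, and the claim follows.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under condition \eqref{eq:slopes}, the main theorem of \cite{BEO} reduces to two facts.
\begin{itemize}
	\item[1.] \textit{Structure}: a trigonometric polynomial without constant term meets each nonzero threshold finitely often in a period, so quantizing it produces a staircase signal.
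	\item[2.] \textit{Comparison}: when the coefficient vector $\bp$ of that polynomial equals the final state, the signal satisfies \eqref{eq:key}. Optimality and uniqueness follow by keeping the target fixed, and continuity by moving it.
\end{itemize}

Some questions lie outside the scope of this note.
\begin{itemize}
	\item[1.] \textbf{Sharp modulus of continuity.} We do not claim that the exponent or the constant in Proposition \ref{prop:holder} is optimal.
	\item[2.] \textbf{Switching angles and reachable targets.} Estimates in $L^1$ do not prevent short pulses from appearing or disappearing as the target moves. Moreover, the solution of Problem \ref{pb:OCP} generally has a nonzero final state. The questions raised in \cite[Section 7]{BEO} on the minimal number of switches, the stability of the waveform and the set of targets for which Problem \ref{pb:SHM} is solvable are not addressed here.
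\end{itemize}

\end{document}
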